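# Faster Estimation and Near-Tight Assortment Optimization for Markov Chain Choice Models with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akcay, Berbeglia, and Lin compute likelihoods, expectation-maximization (EM) updates, and personalized assortments for the Markov chain (MC) choice model by enumerating up to $k!$ orders of the $k$ products that a customer has bought. Their assortment algorithm also requires all $k$ products to be offered again. We replace $k!$ by the number $M\le 2^k$ of ideals of the customer's partial order, and we drop that requirement. Our algorithm is exact in their setting and has approximation ratio $1+M\log_2M$ when any product may be withheld. For every fixed partial order with $M$ large, no polynomial-time algorithm has ratio $cM/\log^3M$, for an absolute constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Lowering the base 2 in the running time would beat exhaustive search for the satisfiability of arbitrary Boolean formulas. Under the multinomial logit (MNL) model, in contrast, we give a randomized polynomial-time approximation scheme for arbitrary histories.

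## 1 Introduction

A retailer who records each customer's transactions learns part of that customer's preference order. This information can be used to fit a choice model, to predict the next purchase, and to select the next assortment. Akcay, Berbeglia, and Lin [ABL26] developed all three tasks for the MC model. Their algorithms sum over all orders of the purchased products that agree with the history, which raises a first question.

> *How much of this enumeration is necessary?*

Their assortment algorithm treats the *transparent* problem (TCAO), in which every previously purchased product must remain on offer. For the unrestricted conditional problem (CAO), they prove NP-hardness under MNL and give no approximation algorithm under MC. This leads to a second question.

> *How well can the seller optimize when past purchases may be withheld, and does the answer differ between MC and MNL?*

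### 1.1 Our Results

Let $n$ be the number of products, $k$ the number of distinct products purchased, and $M\le2^k$ the number of ideals of the partial order on them.

- **Algorithms under MC.** Our main result improves the expectation step and Theorem A.9 of [ABL26]. We compute the likelihood, conditional choice probabilities, EM updates, and an optimal transparent assortment in time polynomial in $M$ instead of $k!$. The time is linear in $M$ if exponentially small relative errors are allowed. The same algorithm approximates CAO within $1+M\log_2M$ (Theorems 3.1 and 4.1).

- **Lower bounds under MC.** This ratio is optimal up to a factor $O(\log^4M)$ for *every* fixed partial order, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem A.3). In the worst case, the best ratio therefore lies between $\Omega(2^k/k^3)$ and $1+k2^k$. We also reduce satisfiability of formulas on $k-3$ variables to very coarse approximation of likelihoods, predictions, or assortments (Theorem A.4). The hardness results of [ABL26] concern exact computation only.

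- **An approximation scheme under MNL.** CAO has a randomized polynomial-time approximation scheme with no restriction on $k$, the history, or the attraction values (Theorem 4.2). An approximation scheme was previously noted for constant $k$ [ABL26].

### 1.2 Related Literature

#### 1.2.1 Estimation for the MC Choice Model

The model is due to [BGG16], and its EM algorithm for independent transactions is due to [ŞT18]. Section 3 combines two classical ideas: forward and backward recursions [BPSW70], and dynamic programming over subsets or ideals [HK62, DDD06].

#### 1.2.2 Assortment Planning with Panel Data

Partial orders were used to represent panel data in [JV18], and repeated interactions under MNL were studied in [CGWW23]. Under MC, we use the linear program of [FT17] and extend the revenue rescaling of [ABL26] to later parts of the customer's walk.

Under MNL, we start from the log-concave exponential race used in [ABL26]. Our bound on expensive products is a threshold argument of the kind used for prophet inequalities [GB22]. Guessing a sparse sample of the optimum, linearizing, and rounding follows [AKK99, Bar15].

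#### 1.2.3 Hardness Results

Encoding independent sets by geometric revenues is an idea of [AFLS18]. Their number of customer types grows with the graph, whereas our history has constant size. Our simulation of negated tests resembles the slice technique of [Ber82].

Recent preprints give subexponential algorithms for bounded-width satisfiability (see [MIT26]), so we do not assume the exponential time hypothesis or its strong form. Theorem A.4 is an unconditional reduction from formulas of any depth and size.

### 1.3 Organization

Section 2 sets up the model. Section 3 treats estimation and prediction, and Section 4 treats assortment optimization. Section 5 concludes. Appendix A proves the lower bounds.

## 2 Preliminaries

Section 2.1 recalls the framework of [ABL26]. Section 2.2 restates a history as a rule that the customer's walk must obey.

### 2.1 Choice Modeling with Panel Data

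The products are $[n]$, the no-purchase option is $0$, and $S_+:=S\cup\{0\}$. Revenues satisfy $r_i\ge0$ and $r_0=0$.

Under MC, a customer is a random walk $W_0,W_1,\dots$ with initial distribution $\lambda$ and transition matrix $\rho$, stopped at $0$. From every state, the walk reaches $0$ almost surely. When offered $S$, the customer takes the first state of her walk that lies in $S_+$. One walk governs all her transactions.

MNL is the case in which $\lambda$ and all rows of $\rho$ are proportional to a positive vector $v$. Equivalently, the customer draws independent exponential times $T_i$ with rates $v_i$ and takes the earliest member of $S_+$.

A history $\mathcal D$ is a set of transactions $(j,S)$, each meaning that $j$ was chosen from $S_+$. Let $J\subseteq[n]$ be the set of purchased products and $k:=|J|$. For $j\in J_+$, let $S_j$ be the union of the offer sets from which $j$ was chosen. The set $S_0$ may be empty.

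Let $\mathcal E_{\mathcal D}$ be the event that the customer makes all the recorded choices, and let $\pi_{\mathcal D}$ be its probability. Whenever we condition on this event, we assume $\pi_{\mathcal D}>0$. The conditional probability of choosing $i$ from $S_+$ is $\pi_{\mathcal D}(i,S)$. For a set $H\subseteq J$ of purchases that may be hidden, define
$$R(S):=\sum_{i\in S}r_i\,\pi_{\mathcal D}(i,S),\qquad \mathrm{OPT}_H:=\max_{J\setminus H\subseteq S\subseteq[n]}R(S).$$
TCAO is the case $H=\varnothing$, and CAO is the case $H=J$. A feasible $S$ is *$\beta$-approximate* if $R(S)\ge \mathrm{OPT}_H/\beta$. All data are rational, with total encoding length $L$.

### 2.2 Prerequisites and Phases

The *prerequisites* of $i\in[n]_+$ are
$$P(i):=\{j\in J_+\setminus\{i\}: i\in (S_j)_+\}.$$
In particular, $P(0)=J$. A walk, or a prefix of one, is *legal* if each visit to a state $i$ is preceded by visits to all of $P(i)$. The customer chooses $j$ from $(S_j)_+$ exactly when no other member of that set is visited before $j$. Hence $\mathcal E_{\mathcal D}$ is the event that the walk is legal.

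A cycle of prerequisites gives $\pi_{\mathcal D}=0$, so we assume there is none. The prerequisites then generate a partial order on $J$, which is the order described by the reduced DAG of [ABL26].

A *phase* is an ideal of this order, that is, a set $I\subseteq J$ with $P(j)\subseteq I$ for all $j\in I$. The members of $J$ visited by a legal prefix form a phase. For a phase $I$, put
$$A_I:=\{i\in[n]\setminus(J\setminus I):P(i)\subseteq I\},\qquad N_I:=\{j\in J\setminus I:P(j)\subseteq I\}.$$
A legal step either stays in $A_I$, enters some $j\in N_I$ and starts phase $I\cup\{j\}$, or enters $0$ when $I=J$.

Let $M$ be the number of phases, and let $M_H$ be the number contained in $H$. The phases can be listed in time $M\operatorname{poly}(n)$ by adding one product at a time. Each phase is a prefix of a linear extension, so $M$ is at most $k+1$ times the number of orders enumerated in [ABL26]. It is often much smaller.

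**Example 1.** If the purchases are incomparable, there are $2^k$ phases and $k!$ orders. If they form two unrelated chains of equal length, there are $(k/2+1)^2$ phases and $\binom{k}{k/2}$ orders. If they can be covered by $w$ chains, then $M\le(k+1)^w$.

## 3 Markov Chain Estimation and Prediction

In this section, we compute the likelihood and the expectation step with one matrix inversion per phase.

**Theorem 3.1.** *Under MC, the following can be computed exactly in time $\operatorname{poly}(M,L)$, and with relative error $\varepsilon$ in time $M\operatorname{poly}(L,\log(1/\varepsilon))$:*

1. *the likelihood $\pi_{\mathcal D}$;*
2. *any given conditional choice probability $\pi_{\mathcal D}(i,S)$;*
3. *conditional on $\mathcal E_{\mathcal D}$, the law of $W_0$ and the expected number of transitions from $i$ to $i'$, for all $i,i'$.*

*Proof.* We give a backward recursion and a forward recursion, and then bound their cost.

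**Backward recursion.** Suppose a legal prefix is in phase $I$ and its next state is $i$. Let $b_I(i)$ be the probability that the whole walk is legal. By the Markov property,
$$b_I(i)=\begin{cases}\sum_{i'}\rho_{ii'}\,b_I(i')& i\in A_I,\\ b_{I\cup\{i\}}(i)& i\in N_I,\\ 1& i=0,\ I=J,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
The matrix $\rho(A_I,A_I)$ has spectral radius below one, so $\mathrm{Id}-\rho(A_I,A_I)$ has a nonnegative inverse. We can therefore solve (1) in decreasing order of $|I|$. Then $\pi_{\mathcal D}=\sum_i\lambda_ib_\varnothing(i)$.

Adding the transaction $(i,S)$ adds prerequisites and at most one purchased product, so it at most doubles the number of phases. Item 2 follows from $\pi_{\mathcal D}(i,S)=\pi_{\mathcal D\cup\{(i,S)\}}/\pi_{\mathcal D}$.

**Forward recursion.** For $i\in A_I$, let $f_I(i)$ be the expected number of times $t$ at which $W_0,\dots,W_t$ is legal, is in phase $I$, and ends at $i$. For any $i$, let $a_I(i)$ be the expected number of times $t$ at which $W_0,\dots,W_{t-1}$ is legal and in phase $I$, and $W_t=i$. Then
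$$a_I(i')=\mathbf 1[I=\varnothing]\,\lambda_{i'}+\sum_{i\in A_I}f_I(i)\rho_{ii'},\qquad f_I(i)=a_I(i)+a_{I\setminus\{i\}}(i).\tag{2}$$
The last term is present only when $i\in I$ and $I\setminus\{i\}$ is a phase. We solve (2) in increasing order of $|I|$, using the same inverses. Splitting a legal walk at a given transition yields
$$\Pr[W_0=i\mid\mathcal E_{\mathcal D}]=\frac{\lambda_ib_\varnothing(i)}{\pi_{\mathcal D}},\qquad \mathbb E[\#(i\to i')\mid\mathcal E_{\mathcal D}]=\sum_I\frac{f_I(i)\rho_{ii'}b_I(i')}{\pi_{\mathcal D}}.\tag{3}$$

**Running time.** The recursions take $O(Mn^3)$ arithmetic operations. Each is a nonsingular linear system with $O(Mn)$ unknowns and coefficients from the input. Hence the exact values have $\operatorname{poly}(M,L)$ bits.

For the approximate version, compute the inverses exactly, since their entries have only $\operatorname{poly}(L)$ bits. Each value is then a nonnegative combination of $\operatorname{poly}(n)$ earlier values, and the dependency depth is $O(k+1)$. Thus all nonzero values lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$, and no cancellation occurs. Keeping $O(\log((k+1)/\varepsilon))$ significant bits of each value gives relative error $\varepsilon$. ∎

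The maximization steps of the algorithms CUS and HYB in [ABL26] use a customer's history only through the totals (3). Those algorithms stop counting at the last chosen alternative, so the term $I=J$ is omitted when the history has no no-purchase transaction. With this convention, the exact computation reproduces their iterates.

## 4 Conditional Assortment Optimization

Section 4.1 gives the algorithm for MC. Section 4.2 gives the approximation scheme for MNL.

### 4.1 The Markov Chain Choice Model

**Theorem 4.1.** *Under MC, for any $H\subseteq J$, an assortment $S\supseteq J\setminus H$ with*
$$R(S)\ge\frac{\mathrm{OPT}_H}{1+M_H\log_2M_H}$$
*can be found in time $\operatorname{poly}(M,L)$. At the cost of a further factor $1-\varepsilon$, the time is $M\operatorname{poly}(L,\log(1/\varepsilon))$. In particular, since $M_\varnothing=1$, TCAO is solved exactly in time $\operatorname{poly}(2^k,L)$.*

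*Proof.* We cut the walk into segments and optimize each segment separately. We then show that purchases made before a segment cost at most a factor of two.

**Segments.** Cut a legal walk immediately after each first visit to a member of $J$. The first piece is the *initial segment*, and its phase is $\varnothing$. A later piece has label $s=(I,j)$ if it follows the first visit to $j$ and that visit started phase $I$.

Let $q_s$ be the probability, given $\mathcal E_{\mathcal D}$, that segment $s$ occurs. Then $q_{\rm init}=1$ and
$$q_{(I,j)}=a_{I\setminus\{j\}}(j)\,b_I(j)/\pi_{\mathcal D}.$$
We consider only segments with $q_s>0$ whose phase lies in $H$. The noninitial ones are distinct hypercube edges $\{I\setminus\{j\},I\}$ between phases contained in $H$. Any $m$ vertices of a hypercube span at most $\frac12m\log_2m$ edges [Har76]. So there are at most $\frac12M_H\log_2M_H$ such segments.

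**Optimizing one segment.** Condition on $\mathcal E_{\mathcal D}$ and on the occurrence of $s$. Let $R_s(S)$ be the expected revenue of the first member of $S$ within segment $s$, counting zero if there is none.

For the initial segment, put $\eta_s=\lambda$ and $c_s=\pi_{\mathcal D}$. For $s=(I,j)$, let $\eta_s$ be row $j$ of $\rho$ and put $c_s=b_I(j)$. Consider the MC model that starts from $\eta_s$, follows $\rho$ from states in $A_I$, and jumps to $0$ from all other states. Let $\pi^s(i,S)$ be its unconditional choice probabilities. The Markov property gives
$$R_s(S)=\sum_{i\in S}\pi^s(i,S)\,\frac{b_I(i)\,r_i}{c_s}.\tag{4}$$
This is an ordinary MC assortment problem, which is solvable in polynomial time by linear programming [FT17]. Let $U_s$ be a maximizer and $V_s$ its value.

Under a feasible assortment, the customer buys before leaving the phases contained in $H$, or on the step that leaves them. Her purchase is the first offered product in its segment. Therefore
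$$\mathrm{OPT}_H\le\sum_sq_sV_s.\tag{5}$$

**Earlier purchases.** Offering $U_{\rm init}\cup(J\setminus H)$ earns at least $V_{\rm init}$, because members of $J$ appear only at the end of the initial segment.

For $s=(I,j)$, let $U'_s:=\{i\in U_s:r_i\ge V_s/2\}$. The discarded products contribute at most $V_s/2$ to $R_s(U_s)$, and removing them takes no sales from the others. Hence $R_s(U_s')\ge V_s/2$.

Offer $U'_s\cup(J\setminus H)$, and condition on $\mathcal E_{\mathcal D}$ and on the occurrence of $s$. By the strong Markov property, the prefix through the first visit to $j$ is independent of the rest of the walk. This prefix avoids $0$ and $J\setminus H$.

- If the prefix meets $U'_s$, the customer pays at least $V_s/2$.
- Otherwise she pays at least $R_s(U_s')\ge V_s/2$ in expectation, since $J\setminus H$ can appear only at the end of segment $s$.

So this assortment earns at least $q_sV_s/2$. We return the candidate with the largest of the guarantees $V_{\rm init}$ and $q_sV_s/2$. The claimed ratio follows from (5) and the number of segments.

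The exact running time follows from Theorem 3.1. With the rounded values from that theorem, each $q_s$ and, by (4), each $R_s(S)$ changes by a factor $1\pm O(\varepsilon)$. The same argument then loses only a factor $1-O(\varepsilon)$. ∎

### 4.2 The Multinomial Logit Choice Model

Theorem A.3 shows that the loss in Theorem 4.1 is nearly unavoidable under MC. Under MNL, it can be made arbitrarily small.

**Theorem 4.2.** *Under MNL, for every $\varepsilon\in(0,1)$, a randomized algorithm with running time $n^{O(\varepsilon^{-10})}\operatorname{poly}(L)$ returns an assortment $S$ with $\mathbb E\,R(S)\ge(1-\varepsilon)\mathrm{OPT}_J$.*

*Proof.* Write $\mathrm{OPT}=\mathrm{OPT}_J$ and assume it is positive. It suffices to lose $O(\varepsilon)\mathrm{OPT}$. We first use log-concavity to obtain moment bounds and a structured near-optimal assortment. We then pass to a sample, linearize the revenue around a sparse guess, and round.

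**Concave exposures.** We condition on $\mathcal E_{\mathcal D}$ throughout. The vector $T$ then has density proportional to $e^{-\langle v,t\rangle}$ on the cone
$$K:=\{t\in\mathbb R_{\ge0}^{n+1}:t_j\le t_i\text{ whenever }j\in P(i)\}.$$
Products in $S_0$ are never bought. We therefore offer only products in $J\cup Q$, where $Q:=[n]\setminus(J\cup S_0)$.

Call $\xi=(T_j)_{j\in J_+}$ the *scenario*. For $i\in Q$, define
$$\tau_i:=\max_{j\in P(i)}T_j,\qquad Y_i:=v_i(T_0-\tau_i),\qquad m_i:=\mathbb EY_i>0,$$
with $\tau_i=0$ if $P(i)=\varnothing$. No member of $Q$ is a prerequisite. So, given $\xi$, the variables $T_i-\tau_i$ for $i\in Q$ are independent exponentials with rates $v_i$. In particular, $i$ precedes $0$ with probability $1-e^{-Y_i}$.

Each exposure $Y_i$ is nonnegative and *concave* on $K$. This lets us apply standard inequalities from reliability theory [BP75].

**Claim 4.3.** *Let $Y$ be a nonzero nonnegative combination of the $Y_i$. Then:*

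1. *$\Pr[Y\ge2\ell\,\mathbb EY]\le2^{-\ell}$ for all integers $\ell\ge1$;*
2. *$\mathbb EY^2\le2(\mathbb EY)^2$;*
3. *$\mathbb Ee^{-Y}\le1/(1+\mathbb EY)$.*

*Proof.* The function $e^{-\langle v,t\rangle}\mathbf 1[t\in K,\,Y(t)\ge y]$ is log-concave in $(t,y)$. Marginals of log-concave functions are log-concave [Pré73], so $g(y):=\Pr[Y\ge y]$ is log-concave. Since $g(0)=1$,
$$g(y+y')\le g(y)g(y')\qquad(y,y'\ge0).$$
Together with Markov's inequality, this gives item 1. Integrating over $y,y'$ gives item 2. Integrating with weight $e^{-y}$ gives $\mathbb EY-p\le p\,\mathbb EY$ for $p=1-\mathbb Ee^{-Y}$, which is item 3. ∎

**Expensive products.** Every $j\in J$ has $r_j=R(\{j\})\le\mathrm{OPT}$. Let $Z:=\{i\in Q:r_i>5\,\mathrm{OPT}\}$, and put $Y=\sum_{i\in Z}Y_i$ and $G=\sum_{i\in Z}r_iY_i$. By item 3,
$$\mathrm{OPT}\ge R(Z)\ge5\,\mathrm{OPT}\,\frac{\mathbb EY}{1+\mathbb EY},$$
so $\mathbb EY\le1/4$.

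Given $\xi$, product $i$ is the only member of $Z$ preceding $0$ with probability $(e^{Y_i}-1)e^{-Y}\ge Y_i(1-Y)$. By Cauchy–Schwarz and item 2,
$$\mathrm{OPT}\ge\mathbb EG-\mathbb E[GY]\ge(1-2\,\mathbb EY)\,\mathbb EG.$$
Consequently,
$$\mathbb EG=\sum_{i\in Z}r_im_i\le2\,\mathrm{OPT}.\tag{6}$$

**A structured assortment.** For $o\in J_+\cup Q$, let $Q_o:=\{i\in Q\setminus\{o\}:r_i\ge r_o\}$. Write $X+o$ for $X\cup\{o\}$, with $X+0:=X$. We claim that some $o$ and $X\subseteq Q_o$ satisfy
$$\sum_{i\in X}m_i\le1/\varepsilon,\qquad R(X+o)\ge(1-\varepsilon)\mathrm{OPT}.\tag{7}$$

Call $m_i$ the mass of $i$, and give members of $J$ infinite mass. If an optimal assortment has mass at most $1/\varepsilon$, take it as $X$ with $o=0$. Otherwise, sort it by nonincreasing revenue. Let $X+o$ be the shortest prefix of mass above $1/\varepsilon$, with last element $o$.

The no-purchase probability $p$ under $X+o$ is zero if $o\in J$. Otherwise it is at most $\varepsilon/(1+\varepsilon)$ by item 3. Truncating to $X+o$ loses revenue only when the customer now buys nothing, and then it loses at most $r_o$. Since $R(X+o)\ge(1-p)r_o$, the loss is at most $pr_o\le\varepsilon R(X+o)$. This proves (7).

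**Sampling.** Let $U$ be uniform on the polytope $K\cap\{\langle v,t\rangle\le1\}$, and let $\Gamma$ be an independent Gamma variable of shape $n+2$. The density of $\Gamma U$ at $t\in K$ is proportional to $\int_{\langle v,t\rangle}^\infty e^{-u}du=e^{-\langle v,t\rangle}$. So $\Gamma U$ has the law of $T$.

A full-dimensional rational polytope can be sampled uniformly, to total variation error $\zeta$, in time polynomial in its encoding length and $1/\zeta$ [KLS97]. Here and below, real numbers are kept to polynomially many digits. The resulting exponentially small errors are absorbed in the $O(\varepsilon)$ terms.

Draw $\Theta(n/\varepsilon^3)$ independent scenarios. Let $\hat{\mathbb E}$ and $\hat R$ refer to the model in which $\xi$ is uniform on this sample and the remaining times follow their conditional law. Put $w_i:=(\hat{\mathbb E}Y_i^2)^{1/2}$. With probability $1-O(\varepsilon)$,
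$$m_i/2\le w_i\le2m_i\ \text{ for all }i\in Q,\qquad|\hat R(S)-R(S)|\le\varepsilon\,\mathrm{OPT}\ \text{ for all }S.\tag{8}$$

For the first part, apply Chebyshev's inequality, using $m_i^2\le\mathbb EY_i^2\le2m_i^2$ and $\mathbb EY_i^4=O(m_i^4)$. For the second, the revenue of any $S$ given $\xi$ lies between $0$ and $5\,\mathrm{OPT}+G$. By (6) and item 1, it has exponential tails at scale $O(\mathrm{OPT})$. Bernstein's inequality gives failure probability $2e^{-\Omega(n/\varepsilon)}$ for each $S$, and a union bound applies. From now on, fix a sample satisfying (8).

**Linearization.** Fix $o$, and let $\varrho:=r_o\mathbf 1[T_o\le T_0]$. For vectors $x,z$ indexed by $Q_o$, define $w(x):=\sum_iw_ix_i$ and
$$\Lambda_z(t):=\sum_iz_iv_i(t-\tau_i)^+,\qquad\|z\|:=\hat{\mathbb E}\max_{0\le t\le T_0}|\Lambda_z(t)|,$$
$$\Phi(x,z):=\hat{\mathbb E}\Big[\varrho+\sum_ix_i(r_i-\varrho)v_i\int_0^{\min(T_o,T_0)}\mathbf 1[t>\tau_i]\,e^{-\Lambda_z(t)}\,dt\Big].$$
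Given $\xi$ and $T_o$, no member of $X\subseteq Q_o$ has arrived by time $t$ with probability $e^{-\Lambda_{\mathbf 1_X}(t)}$. Hence $\hat R(X+o)=\Phi(\mathbf 1_X,\mathbf 1_X)$. The function $\Phi$ is affine in $x$, and $\|\cdot\|$ is a seminorm.

We need two estimates. First, let $x,z,z'\ge0$. We have $0\le r_i-\varrho\le r_i$ and $|e^{-a}-e^{-a'}|\le\min(1,|a-a'|)\le|a-a'|^{1/2}$ for $a,a'\ge0$. By Cauchy–Schwarz, followed by (6) and (8),
$$|\Phi(x,z)-\Phi(x,z')|\le\sum_ix_ir_iw_i\,\|z-z'\|^{1/2}\le(5w(x)+4)\,\mathrm{OPT}\,\|z-z'\|^{1/2}.\tag{9}$$

Second, if $z$ has independent coordinates and mean $x$, then
$$\mathbb E\|z-x\|\le2\Big(\sum_iw_i^2\operatorname{Var}z_i\Big)^{1/2}.\tag{10}$$
To see this, fix $\xi$ and sort the products by increasing $\tau_i$. For $t\le T_0$,
$$\Lambda_{z-x}(t)=\sum_i(z_i-x_i)Y_i\,\frac{(t-\tau_i)^+}{T_0-\tau_i}.$$
The fractions lie in $[0,1]$ and are nonincreasing in this order. Summation by parts bounds $|\Lambda_{z-x}(t)|$ by the largest absolute partial sum of the terms $(z_i-x_i)Y_i$. By Doob's inequality, this maximum has second moment at most $4\sum_iY_i^2\operatorname{Var}z_i$. Averaging over $\xi$ and applying Jensen's inequality gives (10).

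**The algorithm.** Put $\delta:=\varepsilon^9/2$, and call $i$ *heavy* if $w_i>\delta$. Enumerate all $o$ and all $F\subseteq Q_o$ with $|F|\le12\varepsilon^{-10}$. Set $z^F_i:=\max(1,\delta/w_i)$ for $i\in F$, and $z_i^F:=0$ otherwise. Solve
$$\max_{x\in[0,1]^{Q_o}}\Phi(x,z^F)\quad\text{s.t.}\quad w(x)\le2/\varepsilon,\quad\|x-z^F\|\le6\varepsilon^4,\quad x_i=z_i^F\text{ for heavy }i.\tag{11}$$
In each sampled scenario, $\Lambda_{x-z^F}$ is piecewise linear in $t$ with known breakpoints. So (11) is a linear program of polynomial size.

Take the triple $(o,F,x)$ of largest value. Offer $o$, and offer each $i\in Q_o$ independently with probability $x_i$.

**Analysis.** Take $o$ and $X$ from (7), so that $w(\mathbf 1_X)\le2/\varepsilon$. Put each $i\in X$ in $F$ independently with probability $\min(1,w_i/\delta)$. Then
$$\mathbb Ez^F=\mathbf 1_X,\qquad\mathbb E|F|\le4\varepsilon^{-10},\qquad\sum_iw_i^2\operatorname{Var}z_i^F\le\delta\,w(\mathbf 1_X)\le\varepsilon^8.$$
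By (10) and Markov's inequality, some enumerated $F$ makes $\mathbf 1_X$ feasible in (11). By (7), (8), and (9), the largest value of (11) is at least $(1-O(\varepsilon))\mathrm{OPT}$.

Now let $y\in\{0,1\}^{Q_o}$ be the rounding of the selected $x$. Heavy coordinates are deterministic, so $\sum_iw_i^2\operatorname{Var}y_i\le\delta w(x)\le\varepsilon^8$. Hence $\mathbb E\|y-z^F\|\le8\varepsilon^4$ and $\mathbb E(5w(y)+4)^2=O(\varepsilon^{-2})$. By (9) and Cauchy–Schwarz,
$$\mathbb E\,\Phi(y,y)\ge\mathbb E\,\Phi(y,z^F)-O(\varepsilon)\mathrm{OPT}=\Phi(x,z^F)-O(\varepsilon)\mathrm{OPT}.$$
Finally, (8) transfers this bound from $\hat R$ to $R$. ∎

## 5 Conclusion

Under MC, the number of phases controls both the cost of using a customer's history and the achievable approximation ratio for CAO. Under MNL, concavity of the exposures gives an approximation scheme for every history.

Two questions remain open. The first is to close the $O(\log^4M)$ gap between Theorems 4.1 and A.3. The second is whether CAO under MNL has a fully polynomial scheme when $k$ is unbounded. The exponent in Theorem 4.2 is too large for practical use.

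## Appendix A. Hardness Results

Section A.1 shows that conditioning on a history lets a single chain behave differently in each phase. Sections A.2 and A.3 apply this to the approximation ratio and to the running time.

### A.1 Simulating Phase-Dependent Walks

Fix a partial order on a set $J$ of size $k\ge1$. A *test network* is a directed acyclic multigraph, disjoint from $J$, with a source $\mathsf{in}$ and a distinct sink $\mathsf{out}$. Each arc $e$ has a rational weight $\omega_e>0$ and a *test*, given by disjoint sets $J_e^+,J_e^-\subseteq J$. A phase $I$ *passes* $e$ if $J_e^+\subseteq I$ and $J_e^-\cap I=\varnothing$.

A *run* is a sequence $p_0,j_1,p_1,\dots,p_{k-1},j_k$, where $(j_1,\dots,j_k)$ is a linear extension and each $p_a$ is an $\mathsf{in}$–$\mathsf{out}$ path. Its weight is the product of its arc weights. It is *valid* if, for each $a$, the phase $\{j_1,\dots,j_a\}$ passes every arc of $p_a$.

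Let $Z$ be the total weight of the valid runs, and assume $Z>0$. Let $\mu$ be the distribution on valid runs proportional to weight.

**Lemma A.1.** *Given a test network and a rational $\varepsilon\in(0,1)$, one can construct in polynomial time an MC model, a history of $k$ transactions inducing the given order on $J$, and a rational $\theta>0$, such that:*

1. *The products include $J$ and the network's nodes, and the walk starts at $\mathsf{in}$. The number of products does not depend on $\varepsilon$ or on the weights.*
2. *$\theta Z\le\pi_{\mathcal D}\le(1+\varepsilon)\theta Z$.*
3. *Given $\mathcal E_{\mathcal D}$, the sequence of network nodes and members of $J$ visited by the walk is within total variation distance $\varepsilon$ of the corresponding sequence under $\mu$.*

*Proof.* Number the nodes topologically, and subdivide each arc into as many arcs as the difference between its endpoints' numbers. The first piece keeps the weight and test, and the others get weight one and the empty test. All $\mathsf{in}$–$\mathsf{out}$ paths now have the same length $\ell$. Put $\delta:=1/\sum_e\omega_e$, and let $\kappa,\eta\in(0,1/2]$ be chosen below.

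**The chain.** Replace each arc $e$ by a series of $k$ switches, one for each $j\in J$. The walk enters this series from the tail of $e$ with probability $\delta\omega_e$. From switch $j$, it proceeds to the next switch, or finally to the head of $e$. It does so either directly or through a new *gate* state whose only prerequisite is $j$. The probabilities are as follows.

| | directly | through the gate |
|---|---|---|
| $j\in J_e^+$ | $0$ | $1$ |
| $j\in J_e^-$ | $\kappa$ | $0$ |
| otherwise | $\kappa$ | $1-\kappa$ |

From $\mathsf{out}$, the walk moves to a uniform member of $J$. From each member of $J$, it returns to $\mathsf{in}$ with probability $\eta$. All unassigned probability goes to $0$. Every cycle uses a return, so the walk reaches $0$ almost surely.

For each $j\in J$, the history has one transaction $(j,S_j)$. The set $S_j$ consists of $j$, the members of $J$ that must follow $j$, and the gates with prerequisite $j$.

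**Probability of a run.** In phase $I$, the probability of crossing switch $j$ legally is $\kappa^{\mathbf 1[j\notin I]}$ if $I$ agrees with the test at $j$. Otherwise it is at most $\kappa$ times that value. Thus a passed arc is crossed legally with probability $\delta\omega_e\kappa^{k-|I|}$, and a failed arc with at most $\kappa$ times that probability. Put
$$\theta_1:=k^{-k}\delta^{\ell k}\kappa^{\ell k(k+1)/2},\qquad\theta:=(1-\eta)\eta^{k-1}\theta_1.$$
A run of weight $\omega$ is traversed legally and followed by $0$ with probability $\theta\omega$ if it is valid. If it is invalid, this probability is at most $\kappa\theta\omega$.

A legal walk visits all of $J$, so it makes at least $k-1$ returns. If it makes exactly $k-1$, it is a run followed by $0$. The probability of $k$ or more returns is at most $\eta^k$.

All runs together weigh at most $k!\,\delta^{-\ell k}$, and $Z\ge(\min_e\omega_e)^{\ell k}$. The valid runs have total probability $\theta Z$. The probability of all other legal walks, divided by $\theta Z$, is therefore at most
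$$\frac{\kappa\,k!\,\delta^{-\ell k}+2\eta/\theta_1}{(\min_e\omega_e)^{\ell k}}.$$
Choose $\kappa$ and then $\eta$, each with polynomially many bits, to make this at most $\varepsilon$. Items 2 and 3 follow. ∎

### A.2 The Approximation Ratio

Let $\alpha(G)$ denote the independence number of a graph $G$. We use the following result.

**Theorem A.2** ([BK22]). *There is $c_0>0$ such that, for every sufficiently large constant $d$, no polynomial-time algorithm approximates $\alpha(G)$ within a factor $c_0d/\log^2d$ on graphs of maximum degree at most $d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Theorem A.3.** *There are absolute constants $c,M_0>0$ with the following property. Fix any partial order with $M\ge M_0$ ideals. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a $(cM/\log^3M)$-approximate solution of CAO under MC for all histories inducing this order.*

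*Proof.* Let $d=M-1$. Let $G$ have $N$ vertices, maximum degree at most $d$, adjacency matrix $A$, and independence number $\alpha$. We first convert $G$ into a layered problem, losing a factor $O(\log d)$. We then implement each layer in its own phase.

**A layered problem.** We build layers $X_d,X_{d-1},\dots,X_1$ in that order. Each element $x\in X_a$ has a label in $V(G)$, a weight $w(x)$, and at most one *target* in each layer $X_b$ with $b>a$.

The elements of $X_a$ with label $u$ are the possible outcomes of the following experiment, weighted by their probabilities. Independently for each $b>a$, select one neighbor of $u$, each with probability $1/d$, or none with the remaining probability. If $u'$ is selected, draw the target in $X_b$ by weight from the elements labeled $u'$.

Each label has total weight one in each layer. Since $d$ is constant, there are $O(N)$ elements.

Call a set of elements *free* if it contains no element together with one of its targets. Let $w^*$ be the largest weight of a free set. We claim that
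$$d\alpha\le w^*\le2d\alpha\,(1+\ln(d+1)).\tag{12}$$
For the lower bound, take all elements whose labels lie in a maximum independent set.

For the upper bound, let $F$ be a free set of weight $w^*$. Let $h_a(u)\in[0,1]$ be its weight in layer $a$ and label $u$. Put $y_a:=\frac1d\sum_{b>a}Ah_b$. An element of $F$ has no target in $F$, so independence of the targets gives
$$h_a(u)\le\prod_{b>a}\Big(1-\frac{(Ah_b)(u)}d\Big)\le e^{-y_a(u)}.$$
By Jensen's inequality,
$$\sum_ah_a^\top y_a\le\sum_{a,u}h_a(u)\ln\frac1{h_a(u)}\le w^*\ln\frac{dN}{w^*}\le w^*\ln(d+1).$$
The last step uses $w^*\ge d\alpha\ge dN/(d+1)$.

The Motzkin–Straus theorem [MS65] states that $h^\top(A+\mathrm{Id})h\ge(\sum_uh(u))^2/\alpha$ for all $h\ge0$. Apply it to $h=\sum_ah_a$. All entries of $h$ and of each $Ah_a$ are at most $d$, so
$$2d\sum_ah_a^\top y_a=h^\top Ah-\sum_ah_a^\top Ah_a\ge\frac{(w^*)^2}{\alpha}-2dw^*.$$
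The last two displays prove (12).

**The network.** Let $I_1,\dots,I_d$ be the phases other than $J$. Let $q_a\ge1/k!$ be the probability that $I_a$ is a prefix of a uniform linear extension. Put $B:=dN$ and $\gamma:=1/(2\,k!)$. For $x\in X_a$, set
$$r_x:=B^a,\qquad p_x:=\gamma\,w(x)B^{-a}.$$
The elements have total weight $B$, so
$$\sum_a\sum_{x\in X_a}p_x/q_a\le1/2.\tag{13}$$

Order all elements by increasing layer, breaking ties arbitrarily. The *list* of $x$ consists of the elements having $x$ as a target, in this order, followed by $x$. The lists of distinct elements of one layer are disjoint.

The nodes of the network are the elements, $\mathsf{in}$, and $\mathsf{out}$. For each $a$, add the following arcs, all with the test $I=I_a$.

- For each $x\in X_a$, add an $\mathsf{in}$–$\mathsf{out}$ path through the list of $x$. Its first arc has weight $p_x/q_a$, and its other arcs have weight one.
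- Add a direct arc from $\mathsf{in}$ to $\mathsf{out}$ of weight $1-\sum_{x\in X_a}p_x/q_a$.

By disjointness, these are the only paths that $I_a$ passes, and their weights sum to one. So under $\mu$ the linear extension is uniform, and the paths are independent given the extension. The list of $x$ is traversed with probability $p_x$.

**Revenue.** For a set $S$ of elements, let $R_\mu(S)$ be its revenue under $\mu$. By (13), given that one list is traversed, no other list is traversed with probability at least $1/2$. Hence a free set $F$ satisfies
$$R_\mu(F)\ge\tfrac12\sum_{x\in F}p_xr_x=\gamma w(F)/2.$$

For arbitrary $S$, let $F$ consist of the $x\in S$ that are not a target of any member of $S$. This set is free. If $x\in X_a\setminus F$, a purchase made on the list of $x$ earns at most $B^{a-1}$. Thus
$$R_\mu(S)\le\gamma w(F)+\gamma\sum_xw(x)/B\le\gamma(w^*+1).$$

Apply Lemma A.1 with $\varepsilon=\gamma/(4B^d)$, and give revenue zero to all products that are not elements. Removing such products from an assortment never lowers its revenue. On sets of elements, $|R-R_\mu|\le\gamma/4$. Since $w^*\ge1$,
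$$\gamma w^*/4\le\mathrm{OPT}_J\le3\gamma w^*.$$

The revenue of any assortment can be evaluated in polynomial time by Theorem 3.1, because $M$ is constant. By (12), a $\beta$-approximate assortment therefore determines $\alpha$ within a factor $24\beta(1+\ln(d+1))$. Theorem A.2 completes the proof. ∎

### A.3 The Running Time

**Theorem A.4.** *Fix a positive integer $c$. Satisfiability of a Boolean formula $\varphi$ over $\wedge,\vee,\neg$ with $\nu$ variables reduces in polynomial time to each of the following tasks under MC, with $k=\nu+3$ transactions:*

1. *approximating $\pi_{\mathcal D}$ within a factor $2^{n^c}$;*
2. *approximating a given $\pi_{\mathcal D}(i,S)$ within additive error $1/3$;*
3. *finding a $2^{n^c}$-approximate solution of TCAO, or of CAO.*

*Hence all these tasks are NP-hard. For $\delta\in(0,1)$, an algorithm for any of them with running time $(2-\delta)^k\operatorname{poly}(L)$ would decide satisfiability in time $(2-\delta)^\nu\operatorname{poly}(|\varphi|)$.*

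*Proof.* Let $J$ consist of the variables and three markers $x,y,z$, all incomparable. A phase $I$ encodes the assignment that makes exactly its variables true. Its *pattern* is $I\cap\{x,y,z\}$.

Put $\beta:=2^{n^c}$, $\varepsilon:=1/(8\beta^2)$, and $Z_0:=(k-1)!/2$. This is not circular, because the number $n$ in Lemma A.1 does not depend on $\varepsilon$ or on the weights.

**The network.** Add five arcs of weight one from $\mathsf{in}$ to $\mathsf{out}$. One tests $I=\varnothing$. The others test for the patterns $\{x\}$, $\{z\}$, $\{y,z\}$, and $\{x,y,z\}$. Add an arc of weight $Z_0/\varepsilon$ from $\mathsf{in}$ to a new node $u$, testing for the pattern $\{x,y\}$.

Join $u$ to $\mathsf{out}$ by a network for $\varphi$. After pushing negations to the leaves, each literal becomes an arc of weight one that tests it. Conjunctions become series compositions, and disjunctions become parallel compositions. A phase passes some $u$–$\mathsf{out}$ path exactly when it satisfies $\varphi$.

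In a valid run, $j_1\in\{x,z\}$, and the pattern $\{x,z\}$ never occurs. This leaves two kinds of valid run.

- If $j_1=z$, then $y$ precedes $x$, and $u$ is not visited. These runs have total weight $Z_0$.
- If $j_1=x$, then $y$ precedes $z$, so the pattern $\{x,y\}$ occurs and $u$ is visited. Such a run exists exactly when $\varphi$ is satisfiable: list $x$, the true variables, $y$, $z$, and the remaining variables. Each such run weighs at least $Z_0/\varepsilon$.

**Likelihood and prediction.** Apply Lemma A.1. If $\varphi$ is unsatisfiable, then $\pi_{\mathcal D}\le2\theta Z_0$. Otherwise $\pi_{\mathcal D}\ge8\beta^2\theta Z_0$. This proves item 1.

Both $\pi_{\mathcal D}(x,J)$ and $\pi_{\mathcal D}(u,\{u\})$ are at most $\varepsilon$ if $\varphi$ is unsatisfiable. Both are at least $1-2\varepsilon$ otherwise. This proves item 2.

**Assortments.** Set $r_{\mathsf{in}}=1$. Set $r_x=4\beta$ for TCAO, or $r_u=4\beta$ for CAO, and let all other revenues be zero. Every assortment containing $\mathsf{in}$ earns exactly one.

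If $\varphi$ is unsatisfiable, a feasible assortment without $\mathsf{in}$ earns at most $4\beta\varepsilon<1/\beta$. So every $\beta$-approximate assortment contains $\mathsf{in}$.

If $\varphi$ is satisfiable, the assortment $J$ for TCAO, or $\{u\}$ for CAO, earns at least $2\beta$. So every $\beta$-approximate assortment earns at least two and omits $\mathsf{in}$. This proves item 3. ∎
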